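# Stabilizing Underactuated Systems on the Entire Safe Set: An Exact Criterion Under a Convex-Hull Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint lifting makes an entire open box the region of attraction of a fully actuated second-order system. This paper determines when the same is possible for a class of underactuated systems. These systems have at least two unbounded inputs, and their velocities split into blocks, each driven by the preceding ones in the sense of a convex-hull condition. The safe set confines the configuration to any open set diffeomorphic to $\mathbb R^n$ and may also bound the last velocity block.

For this class, a smooth static feedback makes the whole safe set the region of attraction of a locally exponentially stable target if and only if some smooth feedback achieves local exponential stability and has no other equilibrium in the safe set. If the rest configurations form a regular level set, this happens exactly when the linearization is stabilizable and the component of that level set through the target is noncompact. With one controller state, stabilizability of the linearization alone is necessary and sufficient.

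The proof alternates backstepping with convex integration, and it yields existence rather than a closed formula. The result applies to a bicopter with reversible thrust that carries a chain of any number of passive links.

## I. Introduction

Bringing a mechanical system to rest without leaving a prescribed set is a basic task in aerospace and robotic control. Most designs accomplish it from only a part of that set. Portella Delgado and Goel [1] showed that nothing has to be given up for a class of fully actuated second-order systems with box constraints. They map the open box onto Euclidean space and obtain a feedback whose region of attraction is the whole box.

Their design inverts a square input matrix, whereas many vehicles, and all systems with passive joints, have fewer inputs than degrees of freedom. This raises a question: *when can a smooth static feedback stabilize an underactuated system from every state of its safe set?* Without constraints, this is the problem of global smooth stabilization.

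Control barrier functions have been constructed for several classes of underactuated systems [2], [3]. They certify a set cut out by additional conditions on the velocity. Converse theorems relate safe stabilization to the existence of certificates [4], [5], but they do not give a test on the model.

Energy shaping stabilizes linearly controllable simple mechanical systems with one unactuated degree of freedom, locally [6]. Global designs are known for particular normal forms, including the unconstrained planar vertical take-off aircraft [7], [8]. Triangular systems with surjective links between levels admit global time-periodic stabilizers [9].

Oscillatory control uses the terms that are quadratic in the velocity to produce forces in unactuated directions [10], [11]. Repeating this enlargement is the saturation technique of controllability theory [12], [13]. It produces convexified dynamics. A stabilizer of those dynamics is a relaxed feedback in the sense of Artstein [14], and in general it cannot be replaced by a continuous ordinary feedback.

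Topology supplies necessary conditions for stabilization [15]–[17] and for barrier functions [18]. The survey of open questions in [17] ends by asking for a condition that is also sufficient.

| Method | Central idea | Outcome | Contrast with this paper |
|---|---|---|---|
| Constraint lifting [1] | Map the box onto Euclidean space | Whole box, explicit law, $n$ inputs | As few as two inputs, with fewer velocity bounds and no closed formula |
| Barrier backstepping [2], [3] | Stay close to a safe virtual model | Invariant subset | The whole safe set is attracted |
| Energy shaping [6] | Assign a closed-loop energy | Local stabilization | Prescribed region of attraction |
| Oscillatory control [10], [11] | Average fast inputs | Time-dependent inputs | Smooth static feedback |
| Topological tests [15]–[18] | Degree and homotopy | Necessary conditions | Also sufficient, for the class considered |

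*Table I. Related approaches.*

This paper answers the question for systems with at least two unbounded inputs that satisfy a convex-hull condition (Assumption 3). The configuration set is any open set diffeomorphic to $\mathbb R^n$, and local stability is required to be exponential. The number of unactuated degrees of freedom is arbitrary.

There are four contributions for this class. First, the only obstruction to extending a local stabilizer to the whole safe set is an unavoidable second equilibrium. Second, if the rest configurations form a regular level set, this obstruction occurs exactly when the target lies on a compact component of it. Third, one controller state always removes the obstruction. Finally, the conditions are verified for a bicopter with a passive chain of any length, including the fully inverted chain.

Several ideas are borrowed. The lifting comes from [1], the blockwise convexification from [12], [13], and the oscillatory correction in the appendices from Gromov's convex integration [19]. The step that joins them is to carry a homotopy class through the backstepping recursion, so that the relaxed feedback at each level can be replaced by an ordinary one.

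Section II states the problem and the main tool. Section III constructs the feedback and proves the theorems. Section IV illustrates the role of the conditions, Section V treats aerial vehicles, and Section VI concludes.

## II. Problem Formulation and Preliminaries

### A. Notation

Smooth means $C^\infty$, and families of maps are jointly smooth in their parameter. A *cutoff* is a smooth function with values in $[0,1]$.

A set of vectors is *pointed* if it lies in $\{a:\eta^{\rm T}a>0\}$ for some $\eta$. Two vectors $a,b$ are *compatible* if the segment $[a,b]$ does not contain $0$. In that case $\{a,b\}$ is pointed, with $\eta=a/|a|+b/|b|$. The vectors incompatible with $a\ne0$ form the ray $\{-\lambda a:\lambda\ge0\}$.

### B. System Description

Let $x_1\in\mathbb R^n$ be the configuration. Split the velocity as $x_2=(w_0,\dots,w_r)\in\mathbb R^n$, with $w_i\in\mathbb R^{n_i}$, $n_i\geq 1$ and $n_0=m$. Put $d_i=n_0+\dots+n_{i-1}$. The plant is

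$$
\begin{aligned}
\dot x_1&=g_1(x_1)x_2,\\
\dot w_0&=f_0(x_1,x_2)+g_2(x_1,x_2)u,\\
\dot w_i&=f_i(x_1,x_2),\qquad i=1,\dots,r,
\end{aligned}\tag{1}
$$

where $u\in\mathbb R^m$ is unrestricted. An Euler–Lagrange system with passive coordinates has this form when $w_1,\dots,w_r$ are the momenta conjugate to those coordinates.

The safe set is

$$
\mathcal S=\{(x_1,x_2):x_1\in\Omega,\ w_r\in\mathcal P\}.
$$

Here $\Omega\subset\mathbb R^n$ is open, and $\mathcal P$ is a product of open intervals containing $0$, bounded or not. All functions in (1) are smooth on $\mathcal S$. The fully actuated setting of [1] corresponds to $r=0$.

The *rest set* is

$$
\mathcal E=\{x_1\in\Omega:f_1(x_1,0)=0,\ \dots,\ f_r(x_1,0)=0\}.
$$

It is *regular* if these $n-m$ equations have a full-rank Jacobian at every point of $\mathcal E$. Fix a target $x_{1\rm d}\in\mathcal E$. The *linearization* is always taken at $(x_{1\rm d},0)$ and the input that holds this state at rest.

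A feedback **stabilizes $\mathcal S$** if it is smooth on $\mathcal S$ and has two properties:

- The state $(x_{1\rm d},0)$ is a closed-loop equilibrium with Hurwitz Jacobian.
- Every trajectory starting in $\mathcal S$ exists for all $t\ge0$, stays in $\mathcal S$, and converges to $(x_{1\rm d},0)$.

**Assumption 1.** The matrices $g_1\in\mathbb R^{n\times n}$ and $g_2\in\mathbb R^{m\times m}$ are nonsingular on $\mathcal S$, and $m\ge2$.

**Assumption 2.** The set $\Omega$ is diffeomorphic to $\mathbb R^n$.

**Assumption 3.** For each $i=1,\dots,r$ and each value of $(x_1,w_i,\dots,w_r)$ allowed by $\mathcal S$, the closed convex hull of

$$
\{(c,f_i,\dots,f_r):c=(w_0,\dots,w_{i-1})\in\mathbb R^{d_i}\}\tag{2}
$$

is invariant under all translations of the component $f_i$.

*Remark 1.* Assumption 2 covers all convex and all star-shaped open sets. Some restriction is unavoidable, since the region of attraction of an asymptotically stable equilibrium is contractible [21].

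*Remark 2.* Assumption 3 says that, on average, oscillations of the blocks before $w_i$ can give $w_i$ any acceleration without disturbing the later blocks. The following test verifies it for mechanical systems. The quadratic map in the test is familiar from their controllability theory [10].

**Proposition II.1.** Fix $i$ and $(x_1,w_i,\dots,w_r)$. Suppose that $(f_i,\dots,f_r)$ is a polynomial of degree at most two in $c$, with quadratic part $Q(c,c)$, where $Q$ is symmetric and bilinear. If $\mathbb R^{n_i}\times\{0\}$ is spanned by vectors $Q(c,c')$ with $Q(c,c)=0$, then the set (2) has the property in Assumption 3.

*Proof.* The midpoint of the points of (2) at $\pm tc$ is the point at $0$ plus $t^2(0,Q(c,c))$. Thus every $(0,Q(c,c))$ lies in the recession cone of the closed convex hull, which is a closed convex cone. If $Q(c,c)=0$, the value of the quadratic part at $\pm c/\delta+\delta c'$ tends to $\pm2Q(c,c')$ as $\delta\to0$. The recession cone therefore contains the required subspace. ∎

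### C. Limits on Velocity Constraints

Unlike the box in [1], the set $\mathcal S$ leaves some velocities free when $m<n$. They cannot all be bounded.

**Proposition II.2.** Let $m<n$, let $\Omega$ be bounded and convex, and let $\mathcal B\subset\mathbb R^n$ be a bounded open neighborhood of $0$. Suppose that (1) is smooth and $g_1$ is nonsingular near the closure of $\Omega\times\mathcal B$. Then some initial states in $\Omega\times\mathcal B$ cannot be kept in that set by any input.

*Proof.* Let $\eta(x_1)^{\rm T}$ be the last row of $g_1^{-1}$. Then $p=\eta(x_1)^{\rm T}\dot x_1$ is the last component of $w_r$. Both $\dot x_1$ and $\dot p$ are bounded on $\Omega\times\mathcal B$, independently of $u$.

By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_{\bar\Omega}(x+\eta(x))$ has a fixed point $x^*$. Hence $\ell(x)=\eta(x^*)^{\rm T}(x-x^*)\le0$ on $\Omega$.

Start within distance $\delta$ of $x^*$ with a fixed $p(0)>0$. While the trajectory stays in $\Omega\times\mathcal B$, we have $\dot\ell\ge p(0)-C(\delta+t)$, and initially $\ell\ge-C\delta$. For small $\delta$ this gives $\ell>0$ at $t=p(0)/(2C)$, a contradiction. ∎

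### D. Replacing Relaxed Feedback

The following tool is proved in Appendices A–C.

**Proposition II.3.** Let $M\subset\mathbb R^N$ be open and let $f:M\times\mathbb R^d\to\mathbb R^N$ be smooth, with $d\ge2$. Suppose that, for every $z\in M$:

(a) there is a linear map $\Pi_z$ with $\Pi_zf(z,c)=c$ for all $c$;

(b) the closed convex cone $C_z$ generated by $f(z,\mathbb R^d)$ has dimension at least three.

Let $V$ and $\bar c$ be smooth, and let $X_t(z)\in C_z\setminus\{0\}$, $t\in[0,1]$, be a family of vector fields with

$$
\nabla V^{\rm T}X_0<0,\qquad X_1(z)=f(z,\bar c(z)).
$$

Suppose that $X_t$ is independent of $t$ near a relatively closed set $A\subset M$. Then, for every continuous $\varepsilon:M\to(0,\infty)$, there exist a smooth function $V'$ and a family of feedbacks $c_t$, with $c_0=\bar c$, such that

$$
\nabla V'(z)^{\rm T}f(z,c_1(z))<0,\qquad |V'-V|<\varepsilon,\qquad f(z,c_t(z))\ne0
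$$

on $M$. Moreover, $V'=V$ and $c_t=\bar c$ on $A$.

## III. Controller Synthesis

Assumptions 1–3 hold throughout this section.

### A. State Transformation

Following [1], let $q=\phi(x_1)$, where $\phi:\Omega\to\mathbb R^n$ is a diffeomorphism with $\phi(x_{1\rm d})=0$. Let $x_2=\psi(v)$, with $v=(v_0,\dots,v_r)$. The map $\psi$ is the identity on $v_0,\dots,v_{r-1}$. It sends each component of $v_r$ onto the corresponding interval of $\mathcal P$ by an increasing diffeomorphism that fixes $0$.

With $\nu=\dot v_0$ as the new input, (1) on $\mathcal S$ becomes

$$
\dot q=G(q)\psi(v),\qquad \dot v_0=\nu,\qquad \dot v_i=a_i(q,v),\quad i=1,\dots,r,\tag{3}
$$

on $\mathbb R^{2n}$. The matrix $G$ is nonsingular. We have $a_i=f_i$ for $i<r$, and $a_r$ is $f_r$ multiplied by a nonsingular matrix that depends only on $v_r$.

Two families of auxiliary systems are obtained from (3).

- For $1\le i\le r+1$, the system $\Sigma_i$ has state $z=(q,v_i,\dots,v_r)$ and control $c=(v_0,\dots,v_{i-1})$. It retains the equations of (3) for these states.
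- For $0\le i\le r$, the system $\Sigma_i^+$ has state $(q,v_i,\dots,v_r)$ and control $(c,\nu)$. Its equations are the same, except that $\dot v_i=\nu$.

Thus $\Sigma_0^+$ is the plant, and $\Sigma_{r+1}$ is $\dot q=G(q)\psi(c)$. The system $\Sigma_i^+$ is $\Sigma_{i+1}$ with an integrator added in front of $v_i$. Feedbacks will be constructed in the order

$$
\Sigma_{r+1}\to\Sigma_r^+\to\Sigma_r\to\dots\to\Sigma_1^+\to\Sigma_1\to\Sigma_0^+.
$$

**Proposition III.1.** For $1\le i\le r$, the system $\Sigma_i$ satisfies (a) and (b) of Proposition II.3, and every velocity of $\Sigma_i^+$ at $z$ belongs to $C_z$. If the linearization of the plant is stabilizable, so is that of $\Sigma_i$.

*Proof.* The control $c$ consists of the first $d_i\geq2$ components of $G(q)^{-1}\dot q$, which gives (a).

The velocity set of $\Sigma_i$ at $z$ is an injective affine image of (2). By Assumption 3, its closed convex hull contains all velocities of $\Sigma_i^+$. This hull therefore has dimension at least $d_i+n_i\ge3$.

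Finally, each decaying trajectory of the linearized plant gives a decaying trajectory of the linearized $\Sigma_i$, and every initial state of the latter occurs in this way. ∎

### B. Recursive Construction

Call a smooth feedback that vanishes at the origin a *stabilizer* if it has a smooth, proper, positive definite Lyapunov function $V$ such that $\dot V<0$ away from the origin and the Hessians of $V$ and $-\dot V$ at the origin are positive definite. Its closed-loop Jacobian is then Hurwitz. A stabilizer of $\Sigma_0^+$ stabilizes $\mathcal S$.

#### 1) Rest maps

Put $F_j(q)=a_j(q,0)$ and $E_i=\{q:F_i(q)=0,\dots,F_r(q)=0\}$, with $E_{r+1}=\mathbb R^n$. In particular, $E_1=\phi(\mathcal E)$.

**Definition III.1.** The *rest map* of a feedback $\kappa$ is $\mu(q)=\kappa(q,0)$. A smooth map $\mu:\mathbb R^n\to\mathbb R^{d_i}$ is *$i$-simple* if

$$
(\mu,F_i,\dots,F_r):\mathbb R^n\to\mathbb R^n\tag{4}
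$$

vanishes exactly at $0$ and has a nonsingular Jacobian there. Two $i$-simple maps $\mu,\mu'$ are *equivalent* if a family of $i$-simple maps joins $\mu$ to $L\mu'$ for some constant nonsingular matrix $L$.

**Proposition III.2.** Let a feedback for $\Sigma_i$ or $\Sigma_{i-1}^+$ have rest map $\mu$. The closed-loop equilibria are the points $(q,0)$ at which (4) vanishes. If the origin is an equilibrium with Hurwitz Jacobian, then (4) has a nonsingular Jacobian at $0$. In particular, the rest map of a stabilizer is $i$-simple.

*Proof.* The equation $\dot q=0$ holds exactly when every block of $v$, whether a state or a control, is zero. Together with the remaining equations, this is the vanishing of (4). If $\delta q$ is in the kernel of the Jacobian of (4), then $(\delta q,0)$ is in the kernel of the closed-loop Jacobian. ∎

**Proposition III.3.** Let $\mu_t$, $t\in[0,1]$, be a family of $i$-simple maps. Let $\mu'$ be smooth, with $\mu'(0)=0$, and suppose that $(\mu',F_i,\dots,F_r)$ has a nonsingular Jacobian at $0$. Put $T=\ker D(F_i,\dots,F_r)(0)$, and define nonsingular matrices $L_t$ by

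$$
L_tD\mu_t(0)|_T=D\mu'(0)|_T.
$$

There is a ball about $0$ such that $\chi\mu'+(1-\chi)L_t\mu_t$ is $i$-simple for every $t$ and every cutoff $\chi$ supported in that ball.

*Proof.* Both restricted derivatives are isomorphisms, so $L_t$ is well defined and smooth. Near $0$, the set $E_i$ is a manifold tangent to $T$. Let $\pi$ be the orthogonal projection onto $T$.

On $E_i$, the combined map equals $D\mu'(0)\pi q+O(|q|^2)$, uniformly in $t$ and $\chi$. It is therefore nonzero for small nonzero $q\in E_i$. Its derivative at $0$ agrees with $D\mu'(0)$ on $T$. Outside the ball it equals $L_t\mu_t$. ∎

#### 2) Adding an integrator

**Proposition III.4.** For $0\le i\le r$, every stabilizer of $\Sigma_{i+1}$ yields a stabilizer of $\Sigma_i^+$ with an equivalent rest map.

*Proof.* Write $\Sigma_{i+1}$ as $\dot z=f(z,c,v_i)$. Let $(c(z),\alpha(z))$ be a stabilizer with Lyapunov function $V$. There is a smooth matrix $\Delta(z,v_i)$ with

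$$
f(z,c(z),v_i)-f(z,c(z),\alpha(z))=\Delta\,(v_i-\alpha).
$$

Keep $c$, and for $\lambda>0$ set

$$
\nu=D\alpha\,f(z,c,v_i)-\Delta^{\rm T}\nabla V-\lambda(v_i-\alpha).\tag{5}
$$

The derivative of $V+\frac12|v_i-\alpha|^2$ is $\nabla V^{\rm T}f(z,c,\alpha)-\lambda|v_i-\alpha|^2$. Hence $(c,\nu)$ is a stabilizer.

Its rest map has the form $(c,b+\lambda\alpha)$, with $b$ independent of $\lambda$. This map is $(i+1)$-simple by Proposition III.2. Dividing the second component by $\lambda$ shows that $(c,tb+\alpha)$ is $(i+1)$-simple for $0<t\le1$. At $t=0$ it is the rest map of the given stabilizer. The choice $\lambda=1$ proves the claim. ∎

#### 3) Prescribing the local feedback

The next statement is a one-parameter version of the uniting of local and global controllers, as studied in [20].

**Proposition III.5.** Let $\kappa_0$ be a stabilizer of a smooth system $\dot z=f(z,\kappa)$. Let $\kappa_1$ be smooth near $0$, with $\kappa_1(0)=0$ and a Hurwitz closed-loop Jacobian. Then a family of stabilizers joins $\kappa_0$ to a stabilizer that equals $\kappa_1$ near $0$.

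*Proof.* Let $(\mathsf A,\mathsf B)$ be the linearization and let $K_j=D\kappa_j(0)$. Let $V_0=z^{\rm T}P_0z+O(|z|^3)$ be the Lyapunov function for $\kappa_0$, and let $P_1$ be a Lyapunov matrix for $\mathsf A+\mathsf BK_1$. For $P\succ0$, the inequality

$$
P(\mathsf A+\mathsf BK)+(\mathsf A+\mathsf BK)^{\rm T}P\prec0
$$

is convex in the variables $(P^{-1},KP^{-1})$. It therefore holds along a smooth path $(P_s,K_s)$, $s\in[0,1]$, that joins the two pairs.

For $\rho>0$, choose a cutoff $\vartheta$ that equals $1$ near $0$, vanishes for $|z|\ge\rho$, and satisfies $|z||\nabla\vartheta|\le\rho$. A slowly varying function of $\log|z|$ has these properties. With $s=t\vartheta(z)$, define

$$
\begin{aligned}
\kappa^t&=(1-s)\kappa_0+s\kappa_1+\big(K_s-(1-s)K_0-sK_1\big)z,\\
V^t&=V_0+z^{\rm T}(P_s-P_0)z.
\end{aligned}
$$

Nothing changes for $|z|\ge\rho$. For $|z|\le\rho$,

$$
\begin{aligned}
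f(z,\kappa^t)&=(\mathsf A+\mathsf BK_s)z+O(\rho|z|),\\
\nabla V^t&=2P_sz+O(\rho|z|),\\
V^t&=z^{\rm T}P_sz+O(\rho|z|^2),
\end{aligned}
$$

with constants independent of $\rho$ and $t$. For small $\rho$, both $V^t$ and $-\dot V^t$ are thus bounded below by a positive multiple of $|z|^2$ on this ball. ∎

#### 4) The recursion

**Proposition III.6.** Suppose that the linearization of the plant is stabilizable. For each $1\le i\le r+1$ and each $i$-simple map $\mu$, the system $\Sigma_i$ has a stabilizer whose rest map is equivalent to $\mu$.

*Proof.* We use downward induction on $i$.

For $\Sigma_{r+1}$, take $c=-G(q)^{\rm T}q$ and $V=\frac12|q|^2$. Then $\dot V=-c^{\rm T}\psi(c)$, so $c$ is a stabilizer. The family $\mu(tq)/t$ joins any $(r+1)$-simple map to its linear part. All such maps are therefore equivalent.

Now let $i\le r$, assume the claim for $i+1$, and let $\mu$ be $i$-simple.

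*Step 1: a local stabilizer with a single equilibrium.* By Proposition III.1, some gain $K$ stabilizes the linearization of $\Sigma_i$. By Proposition III.2, Proposition III.3 applies to the constant family $\mu$ and the map $\mu'(q)=K(q,0)$. With the resulting matrix $L$ and a cutoff $\chi$ equal to $1$ near $0$, set

$$
\bar c(z)=\chi(q)Kz+(1-\chi(q))L\mu(q).
$$

Its rest map is $i$-simple, and replacing $\chi$ by $t\chi$ shows that this map is equivalent to $\mu$. Under $\bar c$, the origin is thus the only equilibrium, and its Jacobian is Hurwitz.

The feedback $\kappa_1=(\bar c,\ a_i(q,\bar c,v_i,\dots,v_r))$ produces the same closed loop in $\Sigma_i^+$. Its rest map $\mu_1$ is $(i+1)$-simple by Proposition III.2.

*Step 2: a relaxed stabilizer in the same class.* Apply the induction hypothesis to $\mu_1$, and then apply Propositions III.4 and III.5. This gives a stabilizer $\kappa_0$ of $\Sigma_i^+$ that equals $\kappa_1$ near $0$. Its rest map $\mu_0$ is equivalent to $\mu_1$, because the rest maps of a family of stabilizers form a family of simple maps. Let $V$ be its Lyapunov function.

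*Step 3: a homotopy without equilibria.* Take a family of $(i+1)$-simple maps from $\mu_0$ to $L'\mu_1$. Apply Proposition III.3 to it, with $\mu'=\mu_0$. Since $\mu_0=\mu_1$ near $0$, the normalizing matrices at the two ends are $I$ and $(L')^{-1}$.

Choose the cutoff equal to $1$ near $0$ and supported where $\mu_0=\mu_1$. The result is a family $\mu_t$ of $(i+1)$-simple maps from $\mu_0$ to $\mu_1$ that is independent of $t$ near $0$. Define

$$
\kappa_t(z)=(1-t)\kappa_0(z)+t\kappa_1(z)+\mu_t(q)-(1-t)\mu_0(q)-t\mu_1(q).
$$

This feedback has rest map $\mu_t$. By Proposition III.2, its closed-loop field $X_t$ in $\Sigma_i^+$ vanishes only at the origin. The field $X_t$ is independent of $t$ near the origin, and $X_t(z)\in C_z$ by Proposition III.1.

*Step 4: an ordinary stabilizer.* Apply Proposition II.3 to $\Sigma_i$ on the complement of the origin. Take $A$ to be a small punctured closed ball and take $\varepsilon=V/2$.

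The resulting $c_1$ and $V'$ agree with $\bar c$ and $V$ near the origin, so they extend smoothly to it. Since $V'\geq V/2$, the feedback $c_1$ is a stabilizer. The feedbacks $c_t$ agree with $\bar c$ near the origin and have no other equilibria. Their rest maps are therefore $i$-simple, and the rest map of $c_1$ is equivalent to $\mu$. ∎

### C. Stability Analysis

It remains to decide when the recursion can be started.

**Proposition III.7.** Let $\mathcal E$ be regular. A $1$-simple map exists if and only if the connected component of $\mathcal E$ through $x_{1\rm d}$ is noncompact.

*Proof.* The set $E_1$ is a closed $m$-dimensional submanifold of $\mathbb R^n$ without boundary. Let $E^\circ$ be its component through $0$.

If $\mu$ is $1$-simple, then $0$ is a regular value of $\mu|_{E^\circ}$ with exactly one preimage. A map from a compact $m$-manifold without boundary to $\mathbb R^m$ is not onto, so its degree modulo two is zero. Hence $E^\circ$ is noncompact.

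Conversely, let $E^\circ$ be noncompact. Define $\mu$ on a closed ball $B\subset E^\circ$ by a chart that maps $B$ onto the unit ball and $0$ to $0$. Since $m\ge2$, the manifold $E^\circ\setminus\operatorname{int}B$ is connected, and it is noncompact. Therefore

$$
H^m(E^\circ\setminus\operatorname{int}B,\partial B;\mathbb Z)=0.
$$

By Hopf's extension theorem [22, Ch. 8], the only obstruction to extending a map into $S^{m-1}$ from a subcomplex to an $m$-dimensional complex lies in this relative group. Thus $\mu$ extends continuously over $E^\circ$ without further zeros.

Give $\mu$ a nonzero constant value on the other components of $E_1$. Smooth it away from $0$ without creating zeros, and extend it to $\mathbb R^n$. The result is $1$-simple. ∎

**Theorem 1.** Consider (1) under Assumptions 1–3, with $x_{1\rm d}\in\mathcal E$. The following statements are equivalent.

1. A smooth static feedback stabilizes $\mathcal S$.
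2. For some smooth static feedback on $\mathcal S$, the state $(x_{1\rm d},0)$ is the only closed-loop equilibrium in $\mathcal S$ and has a Hurwitz Jacobian.

If $\mathcal E$ is regular, both are equivalent to the following.

3. The linearization is stabilizable, and the component of $\mathcal E$ through $x_{1\rm d}$ is noncompact.

When statement 1 holds, the feedback can be chosen to agree near $(x_{1\rm d},0)$ with any given smooth feedback that makes this state an equilibrium with Hurwitz Jacobian.

*Proof.* Let (∗) be the statement that the linearization is stabilizable and a $1$-simple map exists.

Statement 1 implies statement 2. Statement 2 implies (∗), by Proposition III.2 applied to $\Sigma_0^+$.

Under (∗), Proposition III.6 gives a stabilizer of $\Sigma_1$, and Proposition III.4 gives a stabilizer of $\Sigma_0^+$. Its Lyapunov function is proper on $\mathbb R^{2n}$, so every closed-loop trajectory of (3) is bounded and converges to $0$. In the original coordinates, every trajectory from $\mathcal S$ stays in a compact subset of $\mathcal S$ and converges to the target. Thus (∗) implies statement 1.

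For regular $\mathcal E$, statement 3 is equivalent to (∗) by Proposition III.7. The last assertion follows from Proposition III.5. ∎

**Theorem 2.** Consider (1) under Assumptions 1–3, with $x_{1\rm d}\in\mathcal E$. The linearization is stabilizable if and only if there is a smooth controller

$$
\dot\xi=k_1(x_1,x_2,\xi),\qquad u=k_2(x_1,x_2,\xi),\qquad \xi\in\mathbb R,
$$

for which $(x_{1\rm d},0,0)$ is an equilibrium with Hurwitz Jacobian and every trajectory from $\mathcal S\times\mathbb R$ stays in that set and converges to it.

*Proof.* A Hurwitz closed loop implies a stabilizable linearization. For the converse, the case $r=0$ follows from Theorem 1, so let $r\ge1$.

Append $\xi$ to the configuration, $\dot\xi$ to $w_0$, and $\ddot\xi$ to the input. Assumptions 1–3 and stabilizability are preserved.

Let $K$ be the $q$-part of a stabilizing gain for the linearization of the original $\Sigma_1$. By Proposition III.2, the map $(Kq,F_1,\dots,F_r)$ has a nondegenerate, hence isolated, zero at $0$. Let $\chi$ be a cutoff that equals $1$ near $0$ and vanishes at all its other zeros. Then

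$$
\mu(q,\xi)=\big(Kq,\ \chi(q)\xi+1-\chi(q)\big)
$$

is $1$-simple for the enlarged system.

Proposition III.6 gives a stabilizer of the enlarged $\Sigma_1$, whose controls are $v_0$ and $\dot\xi$. Applying (5) to $v_0$ alone gives the required controller. ∎

*Remark 3.* The proof produces a strict Lyapunov function whose compact sublevel sets exhaust $\mathcal S$. The input is therefore bounded along each trajectory. No bound uniform over $\mathcal S$ is claimed, and the model is assumed to be exact.

## IV. Motivation for the Conditions

Consider

$$
\ddot y_1=u_1,\qquad \ddot y_2=u_2,\qquad \ddot y_3=\gamma\dot y_1\dot y_2+F(y),
$$

with $\mathcal S=\Omega\times\mathbb R^3$ and $\Omega$ diffeomorphic to $\mathbb R^3$. By Proposition II.1, Assumption 3 holds whenever $\gamma\ne0$.

First let $F(y)=y_1$ and $\Omega=(-1,1)^3$, with the origin as target. The linearization is controllable and the rest set is an open square. If $\gamma=0$, then $|\ddot y_3|<1$ in $\Omega$, so a large initial $\dot y_3$ forces an exit. Assumption 3 therefore cannot be omitted. For every $\gamma\ne0$, Theorem 1 gives a feedback that stabilizes $\mathcal S$.

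Next let $\gamma\ne0$ and $F(y)=1-|y|^2$, with target $(1,0,0)$. The linearization is again controllable, and $\mathcal E=\Omega\cap S^2$ is regular. Its component through the target is compact only if it is the whole sphere. Hence a static feedback stabilizes $\mathcal S$ exactly when $\Omega$ does not contain the whole sphere.

The unconstrained problem thus has no static solution, whereas a constraint that excludes a single point of the sphere makes it solvable. By Theorem 2, one controller state suffices in either case.

## V. Application to Aerial Vehicles

Consider a planar bicopter with mass $M_0$, inertia $J$, center of mass $y_0\in\mathbb R^2$ and attitude $\theta_0$. Its inputs are a thrust $u_1e(\theta_0)$ and a torque $u_2$, where $e(\theta)=(-\sin\theta,\cos\theta)$. Both inputs may take any real value.

A chain of $k\ge0$ massless rigid links with frictionless passive joints is hinged at $y_0$. It carries point masses $M_j>0$ at $y_j=y_{j-1}+\ell_je(\theta_j)$. The configuration is $x_1=(y_0,\theta_0,\dots,\theta_k)\in\mathbb R^{k+3}$, with the angles treated as real variables.

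**Corollary 1.** Let $\Omega\subset\mathbb R^{k+3}$ be open and diffeomorphic to $\mathbb R^{k+3}$. Let $x_{1\rm d}\in\Omega$ satisfy $\sin\theta_j=0$ for all $j$. Then a smooth static feedback stabilizes $\Omega\times\mathbb R^{k+3}$.

*Proof.* Put $e_j=e(\theta_j)$ and $e_j'=e'(\theta_j)$, and define

$$
H_j=\sum_{l\ge j}M_l\dot y_l,\qquad \bar M_j=\sum_{l\ge j}M_l,\qquad p_j=(e_j')^{\rm T}H_j.
$$

Apart from gravity, the only external force on the masses $j,\dots,k$ is parallel to $e_j$. Therefore

$$
\dot p_j=-\dot\theta_j\,e_j^{\rm T}H_j+\bar M_jg\sin\theta_j,\qquad j=0,\dots,k.\tag{6}
$$

The conjugate momenta are $H_0$, $J\dot\theta_0$, and $\ell_jp_j$ for $j\ge1$. Hence $w_0=(e_0^{\rm T}H_0,\dot\theta_0)$ and $w_{j+1}=p_j$ put the system in the form (1), and Assumption 1 holds.

*Assumption 3.* For the block $p_j$, the control $c$ ranges over the velocities with $p_j=\dots=p_k=0$. By (6), the quadratic part is $(-\dot\theta_le_l^{\rm T}H_l)_{l\ge j}$.

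Let $c$ be the velocity with $\dot\theta_j=1$, all other angular rates zero, and $\dot y_l=0$ for $l\ge j$. It has $H_l=0$ for $l\geq j$, so $Q(c,c)=0$.

The masses $j,\dots,k$ form a chain with conjugate momenta $H_j$ and $\ell_lp_l$, $l>j$. Choose its velocity so that $H_j=e_j$ and $p_l=0$ for $l>j$, and let the preceding masses translate with $y_j$. This velocity $c'$ also has $p_j=0$, and $2Q(c,c')=(-1,0,\dots,0)$. Proposition II.1 applies.

*The rest set.* By (6), $\mathcal E$ is defined by $\sin\theta_j=0$ for all $j$. It is regular. Each component is a nonempty open subset of a plane and is therefore noncompact.

*The linearization.* The vertical motion is a double integrator driven by $u_1$. Let $\xi_j$ be the horizontal displacement of $y_j$. Then

$$
\sum_{l\ge j}M_l\ddot\xi_l=-\bar M_jg\,\delta\theta_j,\qquad
\xi_j-\xi_{j-1}=-\ell_j\cos\theta_j\,\delta\theta_j,\qquad
J\,\delta\ddot\theta_0=u_2.
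$$

Starting at $j=k$, these equations express every horizontal variable and $u_2$ through derivatives of an arbitrary function $\xi_k$. The linearization is thus controllable, and Theorem 1 applies. ∎

In particular, two inputs can balance an inverted chain of any length, from every initial velocity, inside an arbitrarily small box of positions and angles.

A quadcopter with unrestricted thrust and torques is also covered. Use position and 3-2-1 Euler angles, with roll $\varphi$ and pitch $|\theta|<\pi/2$. Let $b$ and $\omega$ be the linear and angular velocities in the body frame. Take $w_0=(b_3,\omega)$ and $w_1=(b_1,b_2)$. Then

$$
\dot b_1=b_2\omega_3-b_3\omega_2+g\sin\theta,\qquad
\dot b_2=b_3\omega_1-b_1\omega_3-g\sin\varphi\cos\theta.
$$

Proposition II.1 applies with $c$ in the direction of $b_3$. The rest set is regular, its components are open subsets of four-dimensional planes, and the linearization at hover is controllable. Theorem 1 therefore applies to every $\Omega$ in this chart that satisfies Assumption 2 and contains the hover target, with arbitrary bounds on $b_1$ and $b_2$.

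## VI. Conclusions

Under the convex-hull condition, with at least two unbounded inputs and a configuration set diffeomorphic to $\mathbb R^n$, a local exponential stabilizer extends to the entire safe set unless a second equilibrium is unavoidable. For a regular rest set, this is decided by compactness of one component. One controller state removes the obstruction.

The construction gives no closed formula, and the feedback may vary rapidly with the state. Bounded inputs, single-input systems, model uncertainty, and targets that can be stabilized only non-exponentially are not covered.

## Appendix A: Pointed Families

Let $\beta(z,s)$ be a smooth family of vector fields on an open set $O\subset\mathbb R^N$. A *pair* $(V,s)$ consists of a smooth function and a smooth feedback. Its *defect set* is the relatively closed set on which

$$
\nabla V(z)^{\rm T}\beta(z,s(z))\ge0.
$$

A pair with empty defect set is a *solution*. A pair is *repairable* if, for every open neighborhood $\mathcal N$ of its defect set and every continuous $\varepsilon>0$, there is a solution $(V',s')$ that equals $(V,s)$ outside $\mathcal N$ and satisfies $|V'-V|<\varepsilon$. When repairs are composed below, the tolerance is divided among them.

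**Proposition A.1.** Let the control range over $I$, which is a compact interval or $\mathbb R$. Suppose that, for every $z\in O$, the set $\beta(z,I)$ is pointed and

$$
\nabla V(z)^{\rm T}\beta(z,t)<0\quad\text{for some }t\in I.\tag{7}
$$

Then every pair $(V,s)$ is repairable.

*Proof.* If $I=\mathbb R$, choose a smooth $R(z)>|s(z)|$ such that (7) holds with $|t|\le R(z)$, and rescale the control. We may thus take $I=[0,1]$.

Cover the defect set by a locally finite sequence of open sets $O_j$ with compact closure in $\mathcal N$. Choose them so small that a constant vector $\eta_j$ satisfies $\eta_j^{\rm T}\beta>0$ on $O_j\times I$.

At step $j$ we change the pair on a compact subset of $O_j$ and change $V$ by less than $2^{-j}\varepsilon$. The step preserves (7) and leaves a defect set contained in $\bigcup_{l>j}O_l$. By local finiteness, the limit is the required solution.

For step $j$, put $\eta=\eta_j$ and $Z=O\setminus\bigcup_{l>j}O_l$. The current defect set meets $Z$ in a compact subset of $O_j$. Let $\chi$ be a cutoff that equals $1$ on this subset and has compact support in $O_j$. On $O_j$, define

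$$
\varphi(z,t)=-\frac{\nabla V^{\rm T}\beta(z,t)}{\eta^{\rm T}\beta(z,t)},\qquad
\sigma(z,\theta)=s+\chi\,\big(b_1(\theta)(1-s)-b_0(\theta)s\big).
$$

Here $b_0,b_1$ are $1$-periodic cutoffs that attain the value $1$ and have disjoint supports.

The loop $\sigma(z,\cdot)$ passes through $s(z)$, and it covers $I$ where $\chi=1$. At every point of the compact set $Z'=Z\cap\operatorname{supp}\chi$, the function $\varphi$ is therefore positive somewhere on the loop.

At such a point, a suitable smooth positive probability density on the circle gives $\varphi$ a positive mean over the loop, and the same density works nearby. Patch these densities by a partition of unity, using the uniform density elsewhere. Reparametrize each loop by the integral of its density. We may then assume that

$$
\bar\varphi(z)=\int_0^1\varphi(z,\sigma(z,\theta))\,d\theta>0\quad\text{on }Z'.
$$

Let $\chi'$ be a cutoff that equals $1$ on $Z'$ and has compact support in $\{\bar\varphi>0\}$. The function

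$$
h(z,\theta)=\chi'(z)\int_0^\theta\big(\varphi(z,\sigma(z,\tau))-\bar\varphi(z)\big)\,d\tau
$$

is periodic in $\theta$ and vanishes where $\chi=0$. For large $\omega$, set

$$
V'=V+\omega^{-1}h(z,\omega\eta^{\rm T}z),\qquad s'=\sigma(z,\omega\eta^{\rm T}z).
$$

The pair is unchanged outside $\operatorname{supp}\chi$, and $V'-V=O(1/\omega)$. Define $\varphi'$ from $V'$ as $\varphi$ was defined from $V$. Uniformly on $\operatorname{supp}\chi\times I$,

$$
\varphi'(z,t)=\varphi(z,t)-\chi'\big(\varphi(z,s')-\bar\varphi\big)+O(1/\omega).
$$

On $Z'$ this gives $\varphi'(z,s')=\bar\varphi+O(1/\omega)>0$, so no defect remains in $Z$. Moreover,

$$
\max_t\varphi'\ge(1-\chi')\max_t\varphi+\chi'\bar\varphi+O(1/\omega).
$$

The leading term is continuous and positive on the compact set $\operatorname{supp}\chi$. Hence (7) is preserved for large $\omega$. ∎

## Appendix B: Compatible Vector Fields

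Fix a cutoff $b$ supported in $(-\frac13,\frac13)$, with $b(0)=1$.

**Proposition B.1.** Let $\beta:M\times\mathbb R^l\to\mathbb R^N$ be smooth, with $e_0=\beta(\cdot,0)$ nowhere zero. Let $U_z$ be the component of $0$ in the open set of controls $s$ for which $\beta(z,s)$ is compatible with $e_0(z)$. Suppose that, for every $z$, the closed convex cone $K_z$ generated by $\beta(z,U_z)$ has dimension at least three.

Let $X(z)\in K_z$ be continuous and compatible with $e_0(z)$, and let $\nabla V^{\rm T}X<0$. Then $(V,0)$ is repairable. Moreover, the new feedback is joined to $0$ by a family $s_\tau$ that vanishes outside $\mathcal N$ and satisfies $\beta(z,s_\tau(z))\ne0$.

*Proof.* In this proof, repairability for $\beta$ includes the existence of the family $s_\tau$.

Call a smooth local vector field $e$ *usable* if it has the following property. For every open subset $O$ of its domain, a pair $(W,0)$ on $O$ is repairable whenever its defect set is compact and $\nabla W^{\rm T}e<0$ on that set.

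*Step 1: combining usable fields.* Let $(W,0)$ be a pair on an open set $O$. Let $e_1,e_2,\dots$ be usable. Let $\chi_j$ be cutoffs whose supports are compact, locally finite in $O$, and contained in the respective domains. Suppose that:

- at each point, $e_0$ and the $e_j$ with $\chi_j>0$ form a pointed set;
- at each defect point, some $j$ has $\chi_j=1$ and $\nabla W^{\rm T}e_j<0$.

We claim that $(W,0)$ is repairable. Apply Proposition A.1 to the family

$$
e_0+\sum_{j\ge1}b(t-j)\chi_j(e_j-e_0),\qquad t\in\mathbb R,
$$

starting from $t=0$. This gives a solution $(W_1,t(z))$ for that family.

The open sets $O_j=\{b(t(z)-j)\chi_j(z)>0\}$ are disjoint, locally finite, and contained in $\mathcal N$. They cover the defect set of $(W_1,0)$. The part of this defect set in $O_j$ is therefore closed in $O$. It lies in $\operatorname{supp}\chi_j$, so it is compact.

On that part, a convex combination of $e_0$ and $e_j$ decreases $W_1$, while $e_0$ does not. Hence $\nabla W_1^{\rm T}e_j<0$ there. Repairing within a relatively compact subset of each $O_j$ proves the claim.

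*Step 2: for $s_*\in U_{z_0}$, the field $e=\beta(\cdot,s_*)$ is usable near $z_0$.* Join $0$ to $s_*$ by a smooth path $\gamma:[0,J]\to U_{z_0}$, where $J$ is a positive integer. By subdividing and reparametrizing, arrange that $\gamma$ is constant near each integer and that

$$
\{e_0(z)\}\cup\beta\big(z,\gamma([j-1,j])\big)
$$

is pointed for each $j$ and all $z$ near $z_0$.

Let $\vartheta$ be a cutoff on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $j=0,\dots,J$, define the smooth family

$$
\Gamma_j(z,t)=
\begin{cases}
e_0+\vartheta(t/j)\big(\beta(z,\gamma(j))-e_0\big),&0\le t<j,\\
\beta(z,\gamma(t)),&j\le t\le J.
\end{cases}
$$

Let $(W,0)$ be as in the definition of usable. Take a cutoff $\chi$ that equals $1$ on its defect set and has compact support in $\mathcal N\cap\{\nabla W^{\rm T}e<0\}$. Then $(W,J\chi)$ is a solution for $\Gamma_J$.

Suppose that $j\geq1$ and $(W_j,t_j)$ is a solution for $\Gamma_j$, with $t_j$ compactly supported in $\mathcal N$. The families $\Gamma_j$ and $\Gamma_{j-1}$ agree for $t$ outside a compact subinterval of $(0,j)$. The defect set of this pair for $\Gamma_{j-1}$ is thus a compact subset of $O'=\{0<t_j<j\}$.

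On $O'$, the set $\Gamma_{j-1}(z,[0,j])$ is pointed. It contains both endpoints of the segment $\Gamma_j(z,[0,j])$, and one of these decreases $W_j$. Apply Proposition A.1 on $O'$ with $I=[0,j]$, making changes only in a relatively compact subset. This gives a solution $(W_{j-1},t_{j-1})$ for $\Gamma_{j-1}$.

After $J$ steps, $(W_0,\gamma\circ t_0)$ is a solution for $\beta$. The required family is $s_\tau=\gamma(\tau t_0)$.

*Step 3: density.* Fix $z_0$. Let $\mathcal G$ be the set of vectors that are compatible with $e_0(z_0)$ and are values at $z_0$ of usable fields. It contains $\beta(z_0,U_{z_0})$ and is invariant under positive scaling. By Step 1, $a+a'\in\mathcal G$ whenever $a,a'\in\mathcal G$ and $\{e_0,a,a'\}$ is pointed.

This triple is pointed if it is linearly independent, or if $a$ or $a'$ is a multiple of $e_0$. In the remaining case, $\operatorname{span}(e_0,a)=\operatorname{span}(e_0,a')$ is a plane. Choose $a''\in\beta(z_0,U_{z_0})$ outside that plane. For $\delta>0$, both $\{e_0,a,\delta a''\}$ and $\{e_0,a+\delta a'',a'\}$ are independent. Hence $a+\delta a''+a'\in\mathcal G$.

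The closure of $\mathcal G$ is therefore a convex cone, and it contains $K_{z_0}$.

*Step 4: conclusion.* The continuous field $\eta=X/|X|+e_0/|e_0|$ satisfies $\eta^{\rm T}X>0$ and $\eta^{\rm T}e_0>0$. By Step 3, every defect point of $(V,0)$ has a neighborhood carrying a usable field $e$ with $\nabla V^{\rm T}e<0$ and $\eta^{\rm T}e>0$.

Choose cutoffs with locally finite compact supports in these neighborhoods, such that the sets on which they equal $1$ cover the defect set. Step 1 then applies. ∎

## Appendix C: Proof of Proposition II.3

Reparametrize the homotopy so that it is smooth for $t\ge0$ and equals $X_1$ for $t\ge1$. Choose a smooth $\delta(z)>0$ such that $X_t(z)$ and $X_{t'}(z)$ are compatible whenever $|t-t'|\le\delta(z)$. Put

$$
Y_j(z)=X_{j\delta(z)}(z),\qquad \mathcal N_j=\{j\delta<2\}\setminus A.
$$

The open sets $\mathcal N_j$ are locally finite, and $\mathcal N_j$ contains the closure of $\{Y_{j+1}\ne Y_j\}$ in $M$.

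We construct smooth functions $V_j$ and smooth fields $Z_j(z)\in C_z$ such that $\nabla V_j^{\rm T}Z_j<0$ and $Z_j$ is compatible with $Y_j$. Start from $(V_0,Z_0)=(V,X_0)$.

Given $(V_j,Z_j)$, take a cutoff $\chi$ supported in $\mathcal N_j$ that equals $1$ where $Y_{j+1}\ne Y_j$. The field

$$
e_0=(1-\chi)Z_j+\chi Y_j
$$

lies in $C_z$ and is compatible with both $Z_j$ and $Y_{j+1}$. It equals $Z_j$ outside $\mathcal N_j$.

Let $p_1,p_2,\dots$ list all finite positive rational combinations of the fields $f(\cdot,c)$, $c\in\mathbb Q^d$, each occurring infinitely often. For each such field $p$, consider the open set on which every vector of the segment $[e_0,p]$ is compatible with both $e_0$ and $Y_{j+1}$. Choose a smooth $\lambda_p\ge0$ that is positive exactly on this set, and define

$$
\beta(z,s)=e_0(z)+\sum_{l\ge1}l\,b(s-l)\,\lambda_{p_l}(z)\,p_l(z),\qquad s\in\mathbb R.
$$

All values of $\beta$ lie in $C_z$ and are compatible with $e_0$ and $Y_{j+1}$. In particular, $U_z=\mathbb R$.

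If $p(z)\notin\operatorname{span}(e_0,Y_{j+1})$, then $\lambda_p(z)>0$. Since $p$ occurs infinitely often in the list, $p(z)\in K_z$. By (b), these vectors are dense in $C_z$, so $K_z=C_z$.

Proposition B.1, with $X=Z_j$, now gives a solution $(V_{j+1},s)$ that equals $(V_j,0)$ outside $\mathcal N_j$ and satisfies $|V_{j+1}-V_j|<2^{-j-2}\varepsilon$. Set $Z_{j+1}=\beta(z,s(z))$.

By local finiteness, the sequences are locally eventually constant. Their smooth limits satisfy $\nabla V_\infty^{\rm T}Z_\infty<0$, and $Z_\infty$ is compatible with $X_1$. On $A$, we have $V_\infty=V$ and $Z_\infty=X_1$.

Finally, take $\beta(z,s)=f(z,\bar c(z)+s)$, so that $e_0=X_1$. If $f(z,c)=-\lambda X_1(z)$ with $\lambda\ge0$, then (a) gives $c=-\lambda\bar c(z)$. The incompatible controls thus lie in a ray or a point. Since $d\ge2$, their complement is connected and dense, and again $K_z=C_z$.

The defect set of $(V_\infty,0)$ does not meet $A$. Apply Proposition B.1 with $X=Z_\infty$, $\mathcal N=M\setminus A$, and tolerance $\varepsilon/2$. The resulting function $V'$ and the family $c_t=\bar c+s_t$ have all the stated properties. ∎
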